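# Tight Bounds on the Independence Needed for AMS Regression with $\ell_\infty$ Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x^*$ minimize $\|Ax-b\|_2$, where $A\in\mathbb R^{n\times d}$, and let $x'$ minimize $\|SAx-Sb\|_2$. The sketch $S$ gives the $\ell_\infty$ guarantee if
$$\|x'-x^*\|_\infty\le\frac{\epsilon}{\sqrt d}\,\|Ax^*-b\|_2\,\|A^\dagger\|.$$
We study the AMS sketch, whose rows are independent copies of a $k$-wise independent sign vector. Fix an even $k\ge4$. For $d\ge 2$, small enough $\epsilon$, and failure probability $\delta\le0.1$, we prove that the number of rows required, in the worst case over hash families and inputs, is
$$\Theta\Big(\epsilon^{-2}d\log(d/\delta)+\big(d^{k/2+1}\epsilon^{-k}\delta^{-2}\big)^{1/(k-2)}\Big).$$
The answer is the same for independence $k+1$. For constant $\delta$, independence 4 or 5 therefore costs $\Theta(\epsilon^{-2}d^{3/2})$ rows. Independence 6 costs $\Theta(\epsilon^{-2}d\log d)$ rows, which is optimal among all oblivious sketches. This refutes the nearly linear row count stated for the 4-wise independent AMS sketch by Song, Ye, Yin and Zhang.

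The standard BCH hash family also needs polynomially more rows: $\Omega(\epsilon^{-8/5}d^{7/5})$, in the worst case over $n$. In contrast, 5-wise independent tabulation hashing attains the optimal count for constant $\delta$.

## 1 Introduction

Sketching is a standard way to shrink an overdetermined least-squares problem. One draws a matrix $S\in\mathbb R^{m\times n}$ independently of the input $(A,b)$ and reports
$$x'=\arg\min_x\|SAx-Sb\|_2\qquad\text{in place of}\qquad x^*=\arg\min_x\|Ax-b\|_2 .$$
The usual analysis bounds $\|x'-x^*\|_2$ by $\epsilon\|Ax^*-b\|_2\|A^\dagger\|$. This allows the whole error to fall on one coefficient. Price, Song and Woodruff [PSW17] asked that it be spread evenly:
$$\|x'-x^*\|_\infty\le\frac{\epsilon}{\sqrt d}\,\|Ax^*-b\|_2\,\|A^\dagger\|.\tag{1}$$
They showed that Gaussian matrices achieve (1) with $O(\epsilon^{-2}d\log d)$ rows, and that any oblivious sketch needs $\Omega(\min\{n,\epsilon^{-2}d\})$ rows. They also gave counterexamples for Count-Sketch and leverage score sampling.

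Song, Ye, Yin and Zhang [SYYZ23] stated that $O(\epsilon^{-2}d\log^3(n/\delta))$ rows suffice for a range of dense sketches. Their list includes the AMS sketch [AMS96], in which each row is generated by a 4-wise independent hash function. Song and Zhang [SZ26] later pointed out that the core lemma of [SYYZ23] applies a bound for fixed vectors to a vector that depends on $S$. They obtained $O(\epsilon^{-2}d\log d)$ rows with a different sketch, built from Gaussian weights.

The AMS sketch is attractive in streaming because a row is stored in $O(\log n)$ bits. It is dense, and its moments up to order four match those of independent signs. In this work we determine how many rows it needs, for every level of independence.

We say that $S$ *succeeds* on $(A,b)$ if $SA$ has rank $d$ and (1) holds. Define
$$m_{\rm G}:=\epsilon^{-2}d\log(d/\delta),\qquad m_{\rm H}:=\big(d^{k/2+1}\epsilon^{-k}\delta^{-2}\big)^{1/(k-2)}.$$
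The first quantity accounts for Gaussian fluctuations, and the second for a single heavy row.

**Theorem 1.1 (Tight bound for the AMS sketch).** *There is an absolute constant $\epsilon_0>0$, and for each even $k\ge4$ there are constants $c_k,C_k>0$, such that the following holds for all $d\ge2$, $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,0.1]$.*

*(a) If $m\ge C_k(m_{\rm G}+m_{\rm H})$, then every $k$-wise independent AMS sketch with $m$ rows succeeds with probability at least $1-\delta$. This holds for every $n$, every $A$ of rank $d$ and every $b$.*

*(b) If $m\le c_k(m_{\rm G}+m_{\rm H})$, then for some $n$, some $(k+1)$-wise independent AMS sketch with $m$ rows fails on some input with probability greater than $\delta$. If also $m>m_{\rm G}/360$, one can take $n\le md$.*

**Remark 1.2.** For $\delta=0.1$, the worst-case row counts are as follows.

| Independence | Rows |
|---|---|
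| at most 3 | no bound independent of $n$ |
| 4 or 5 | $\Theta(\epsilon^{-2}d^{3/2})$ |
| at least 6 | $\Theta(\epsilon^{-2}d\log d)$ |

The first line is elementary. A random row of the Hadamard matrix times a random sign is 3-wise independent. If the columns of $A$ are $d$ Hadamard rows, then $SA=0$ with probability at least $1-md/n$. The last line is optimal among all oblivious sketches, by Lemma A.1.

The family in part (b) is designed to be bad, so we also examine two families in actual use (Definition 2.2). Both are 5-wise independent.

**Theorem 1.3 (Standard hash families).** *There are absolute constants $c,C>0$ such that the following holds for $d\ge2$, $\epsilon\in(0,\epsilon_0]$ and $\delta=0.1$.*

*(a) If $m\le c\,\epsilon^{-8/5}d^{7/5}$, then for some power of two $n$, the AMS sketch with BCH hashing fails on some input with probability greater than $0.1$. If also $m>m_{\rm G}/360$, one can take $n\le md$.*

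*(b) If $m\ge C\epsilon^{-2}d\log d$, then the AMS sketch with tabulation hashing succeeds on every input with probability at least $0.9$.*

**Remark 1.4.** Theorem 1.1 and Remark 1.2 of [SYYZ23], with a union bound over coordinates, would give (1) for every 4-wise independent AMS sketch with $O(\epsilon^{-2}d\log^3 n)$ rows. Our hard inputs have $n\le md$, so both lower bounds contradict this for fixed $\epsilon$ and large $d$. Besides the gap mentioned above, their Lemma 3.4 uses fully independent column signs, which 4-wise independence does not provide. We make no claim about the subsampled randomized Hadamard transform.

Our upper bound reveals the rows one at a time while lowering a ridge term to zero. With the right rate, the solution is nearly a martingale. The correction factor $1-d/m$ and the use of a variance bound for quadratic forms come from the bias analyses in [DLDM21, GTD24], which bound expectations rather than the largest coordinate. Following a resolvent under rank-one updates with a moving shift is in the spirit of [BSS12, SV13].

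Our lower bounds plant a rare row that correlates with both the residual and one column of $A$. To hide this row in a $k$-wise independent distribution, we start from the mending argument of O'Donnell and Zhao [OZ18]. Used directly, it loses a factor $\sqrt d$ in the planting probability. A second correction, in product form, recovers that factor. Exact independence thresholds were found for other hashing problems by Pătraşcu and Thorup [PT16].

**Roadmap.** Section 2 collects definitions and tools. Section 3 proves an upper bound for a general class of sketches with independent rows. Section 4 builds the hard instances. Section 5 derives the two theorems, and Section 6 concludes. The appendix treats arbitrary oblivious sketches and the circulant sketch of [SYYZ23].

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural, and $A$ always has rank $d$.

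For $T\subseteq[n]$, let $\chi_T(\sigma)=\prod_{i\in T}\sigma_i$. For a function $f$ on $\{\pm1\}^n$, let $\widehat f(T)=\mathbb E[f\chi_T]$ under the uniform measure. For a distribution $\mu$, let $\widehat\mu(T)=\mathbb E_\mu[\chi_T]$. The distribution is *$k$-wise independent* if $\widehat\mu(T)=0$ whenever $1\le|T|\le k$.

### 2.1 Sketching matrices

**Definition 2.1 (AMS sketch).** A $k$-wise independent AMS sketch has rows $\sigma_1/\sqrt m,\dots,\sigma_m/\sqrt m$, where the $\sigma_i$ are independent samples from one $k$-wise independent distribution on $\{\pm1\}^n$.

**Definition 2.2 (Two hash families).**

- *BCH hashing* [AMS96]. The coordinates are the elements of the field $\mathbb F_n$, where $n$ is a power of two. Set $\sigma(t)=(-1)^{\operatorname{Tr}(a_0+a_1t+a_2t^2+a_3t^3)}$, where the $a_i\in\mathbb F_n$ are independent and uniform, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.
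- *Tabulation hashing* [TZ12]. The coordinates are distinct pairs of integers $(s,t)$. Set $\sigma(s,t)=h_1(s)h_2(t)h_3(s+t)$, where $h_1,h_2,h_3$ are tables of independent signs.

We use the following standard reduction. Let $A=U\Sigma V^\top$ be the thin SVD, and write $b-Ax^*=\|b-Ax^*\|_2\,r$ with $r$ a unit vector orthogonal to the columns of $U$. (If $n=d$, first append a zero row to the input and a column of independent signs to the sketch.) Put
$$z_i=U^\top\sigma_i,\qquad y_i=\langle r,\sigma_i\rangle,\qquad \theta=\Big(\sum_{i=1}^m z_iz_i^\top\Big)^{-1}\sum_{i=1}^m z_iy_i .$$
If the inverse exists, then $SA$ has rank $d$ and
$$(x'-x^*)_j=\|Ax^*-b\|_2\,\|A^\dagger\|\,\langle a_j,\theta\rangle,\qquad a_j:=\frac{\Sigma^{-1}V^\top e_j}{\|A^\dagger\|}.\tag{2}$$
The vectors $a_j$ are fixed and have norm at most 1.

### 2.2 Probability tools

**Lemma 2.3 (Matrix Chernoff bound, [Tro12]).** *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i\succeq\lambda I$. Then $\sum_iX_i\succeq(\lambda/2)I$ with probability at least $1-de^{-\lambda/(8R)}$.*

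**Lemma 2.4 (Hypercontractivity, Theorems 9.21 and 9.22 in [O'D14]).** *A polynomial $f$ of degree at most $\ell$ in independent signs satisfies $\|f\|_{L^p}\le(p-1)^{\ell/2}\|f\|_{L^2}$ for $p\ge2$, and $\|f\|_{L^2}\le e^\ell\|f\|_{L^1}$.*

The next lemma is an inequality of Fuk–Nagaev type [FN71]. We prove the form that we need.

**Lemma 2.5.** *Let $p\ge2$ be an integer and $\delta\le0.1$. For $j\in[J]$, let $(\xi_{t,j})_{t\in[m]}$ be martingale differences for a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[|\xi_{t,j}|^p\mid\mathcal F_{t-1}]\le1$ and $\mathbb E\max_j|\xi_{t,j}|^p\le\sqrt J$. Then, with probability at least $1-3\delta$,*
$$\max_{j,t}\Big|\sum_{s\le t}\xi_{s,j}\Big|\le4(2+p!)\Big(\sqrt{m\log(J/\delta)}+(m\sqrt J/\delta)^{1/p}\Big).$$

*Proof.* Set $L=\log(J/\delta)$, $R=(m\sqrt J/\delta)^{1/p}$ and $\lambda=\min\{L/(4R),\sqrt{L/m}\}$. By Markov's inequality, all $|\xi_{t,j}|$ are at most $R$ with probability at least $1-\delta$.

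Let $\bar\xi=\min\{\xi,R\}$, which has conditional mean at most 0 and conditional second moment at most 1. The polynomial $1+u+u^2$ is positive, and it is at least $e^u$ for $u\le1$. Hence
$$\mathbb E[e^{\lambda\bar\xi_{t,j}}\mid\mathcal F_{t-1}]\le1+\lambda^2+e^{\lambda R}\Pr[\lambda\xi_{t,j}>1\mid\mathcal F_{t-1}]\le1+\lambda^2+\lambda^pe^{\lambda R}.$$
We have $m\lambda^2\le L$ and
$$m\lambda^pe^{\lambda R}=\frac{\delta}{\sqrt J}(\lambda R)^pe^{\lambda R}\le e^{-L/2}\,p!\,e^{2\lambda R}\le p!.$$
So $\exp\big(\lambda\sum_{s\le t}\bar\xi_{s,j}-t(L+p!)/m\big)$ is a nonnegative supermartingale. By Ville's inequality, $\max_t\sum_{s\le t}\bar\xi_{s,j}\le(2L+p!)/\lambda$ except with probability $e^{-L}=\delta/J$. Apply the same argument to $-\xi$ and take a union bound over $j$. ∎

## 3 $\ell_\infty$ guarantee via a vanishing ridge

In this section $d\ge1$, $\delta\le0.1$, and $k\ge4$ is even. The constants in $C$ and $\lesssim$ depend only on $k$ and $K$.

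**Assumption 3.1.** The vectors $(z_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[m]$, are independent copies of a *$(k,K)$-regular* vector $w$. This means that, for all vectors $v$ and symmetric matrices $B$,
$$\mathbb E[ww^\top]=I,\qquad\|\langle v,w\rangle\|_{L^k}\le K\|v\|_2,\qquad\|w^\top Bw-\operatorname{tr}B\|_{L^2}\le K\|B\|_F .$$

If $w$ is regular and $W$ has orthonormal columns, then $W^\top w$ is regular with the same parameters. A $k$-wise independent sign vector is $(k,\sqrt k)$-regular, because
$$\mathbb E\langle v,\sigma\rangle^k\le(k-1)!!\,\|v\|_2^k,\qquad\operatorname{Var}(\sigma^\top B\sigma)=2\sum_{i\ne j}B_{ij}^2 .$$

Define $\gamma=1-d/m$ and
$$g_t=\sum_{i\le t}z_iy_i,\qquad M_t=\sum_{i\le t}z_iz_i^\top+\gamma(m-t)I,\qquad N_t=M_{t-1}-\gamma I .$$
Thus $M_t=N_t+z_tz_t^\top$ and $\theta=M_m^{-1}g_m$. Let $\mathcal F_t$ be generated by the first $t$ vectors. The event
$$\mathcal G_t:=\{N_t\succeq(m/8)I\ \text{ and }\ \|g_{t-1}\|_2\le m\}$$
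belongs to $\mathcal F_{t-1}$. Put $\mathcal G=\bigcap_{t\in[m]}\mathcal G_t$.

**Lemma 3.2.** *Under Assumption 3.1, if $m\ge Cd\log(d/\delta)$, then with probability at least $1-\delta$ we have $N_t\succeq(m/8)I$ for all $t\in[m]$.*

*Proof.* Let $R=4K^4d$. For a unit vector $v$, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[\langle v,z_i\rangle^2\mathbf 1\{\|z_i\|_2^2>R\}\big]\le K^2\sqrt{d/R}=1/2 .$$
So $X_i=z_iz_i^\top\mathbf 1\{\|z_i\|_2^2\le R\}$ satisfies $\mathbb EX_i\succeq I/2$. Let $h=\lceil m/2\rceil$. By Lemma 2.3, $\sum_{i\le h}X_i\succeq(h/4)I$ with probability at least $1-\delta$. This handles $t>h$. For $t\le h$, we have $N_t\succeq\gamma(m-h)I\succeq(m/8)I$. ∎

**Lemma 3.3 (Core lemma).** *Under Assumption 3.1, let $m\ge Cd$ and let $a_1,\dots,a_J$ be fixed vectors of norm at most 1. Put*
$$\eta_J:=\sqrt{\frac{\log(J/\delta)}m}+\frac{J^{1/k}(m/\delta)^{2/k}}m .$$
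*Then $\Pr\big[\mathcal G\text{ holds and }\max_j|\langle a_j,\theta\rangle|>C\eta_J\big]\le\delta$.*

*Proof.* When $M_t$ is invertible, let
$$\theta_t=M_t^{-1}g_t,\qquad\tau_t=\operatorname{tr}M_t^{-1},\qquad\Delta_t=|\tau_t-\tau_0|.$$
We have $\theta_0=0$ and $\tau_0=d/(m-d)$. The choice of $\gamma$ gives $\gamma=1/(1+\tau_0)$.

**One update.** Condition on $\mathcal F_{t-1}$ and suppose that $\mathcal G_t$ holds. Write $\mathbb E_t$ for the conditional expectation; $L^p$ norms are conditional too. Put
$$(z,y)=(z_t,y_t),\qquad Q=N_t^{-1},\qquad\phi=Qg_{t-1}.$$
Both $Q$ and $M_{t-1}^{-1}$ have norm at most $8/m$, so $\phi$ and $\theta_{t-1}$ have norm at most 8. Moreover,
$$Q-M_{t-1}^{-1}=\gamma QM_{t-1}^{-1},\qquad\phi-\theta_{t-1}=\gamma Q\theta_{t-1}.\tag{3}$$
The Sherman–Morrison formula gives
$$\theta_t-\theta_{t-1}=\gamma Q\theta_{t-1}+\frac{Qz\,(y-\langle z,\phi\rangle)}{1+z^\top Qz},\tag{4}$$
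$$\tau_t-\tau_{t-1}=\gamma\operatorname{tr}(QM_{t-1}^{-1})-\frac{z^\top Q^2z}{1+z^\top Qz}.\tag{5}$$

**The drift.** Let $\zeta=(1+z^\top Qz)^{-1}-\gamma$. Then
$$\begin{aligned}\|\zeta\|_{L^2}&\le\|z^\top Qz-\tau_0\|_{L^2}\\&\le K\|Q\|_F+|\operatorname{tr}Q-\tau_{t-1}|+\Delta_{t-1}\\&\lesssim m^{-1/2}+\Delta_{t-1}.\end{aligned}$$
Here the first step uses $\gamma=1/(1+\tau_0)$, the second uses regularity, and the third uses (3), $\|Q\|_F\le8\sqrt d/m$ and $d\le m$.

Since $\mathbb E_t[z(y-\langle z,\phi\rangle)]=-\phi$, for $\|a\|_2\le1$ we get
$$\begin{aligned}|\mathbb E_t\langle a,\theta_t-\theta_{t-1}\rangle|&=\big|\gamma\langle a,Q(\theta_{t-1}-\phi)\rangle+\mathbb E_t[\zeta\langle Qa,z\rangle(y-\langle z,\phi\rangle)]\big|\\&\lesssim m^{-2}+m^{-1}\|\zeta\|_{L^2}\\&\lesssim m^{-1}(m^{-1/2}+\Delta_{t-1}).\end{aligned}\tag{6}$$
The first step follows from (4). The second follows from (3) and Hölder's inequality with exponents $(2,4,4)$.

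Similarly, (3), (5) and $\|z^\top Q^2z\|_{L^2}\le\operatorname{tr}Q^2+K\|Q^2\|_F\lesssim d/m^2$ give
$$\begin{aligned}|\mathbb E_t[\tau_t-\tau_{t-1}]|&=\big|\gamma\operatorname{tr}\big(Q(M_{t-1}^{-1}-Q)\big)-\mathbb E_t[\zeta\,z^\top Q^2z]\big|\\&\lesssim\frac d{m^2}(m^{-1/2}+\Delta_{t-1}).\end{aligned}\tag{7}$$

**The fluctuations.** Let $W$ be the last term of (4), and let $p=k/2$. We have $|\langle a_j,W\rangle|\le|\langle Qa_j,z\rangle|\,|y-\langle z,\phi\rangle|$. By Cauchy–Schwarz,
$$\mathbb E_t\max_j|\langle a_j,W\rangle|^p\le\Big(\sum_j\mathbb E_t|\langle Qa_j,z\rangle|^k\Big)^{1/2}\big(\mathbb E_t|y-\langle z,\phi\rangle|^k\big)^{1/2}\lesssim\frac{\sqrt J}{m^p}.$$
The factor is $\sqrt J$ rather than $J$ because all directions share one residual. The same calculation for a single $j$ gives $\mathbb E_t|\langle a_j,W\rangle|^p\lesssim m^{-p}$.

Define $\xi_{t,j}=cm\langle a_j,W-\mathbb E_tW\rangle$ on $\mathcal G_t$, and $\xi_{t,j}=0$ otherwise. For a small constant $c$, these variables satisfy the hypotheses of Lemma 2.5. The fraction in (5) lies in $[0,8/m]$, so the same construction applies to it with $J=1$.

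Use Lemma 2.5 twice, with $\delta/6$ in place of $\delta$. Outside an event of probability $\delta$, if $\mathcal G$ holds, then all partial sums of the centered increments of $\tau_t$ and of each $\langle a_j,\theta_t\rangle$ are $O(\eta_J)$.

**Summing.** In that case (7) gives
$$\max_t\Delta_t\lesssim\eta_J+\frac dm\Big(m^{-1/2}+\max_t\Delta_t\Big).$$
Since $m\ge Cd$, we conclude that $\max_t\Delta_t\lesssim\eta_J$. Summing (6) over $t$ now yields $|\langle a_j,\theta_m\rangle|\lesssim\eta_J$ for all $j$. ∎

**Theorem 3.4.** *Under Assumption 3.1, let $\epsilon\le1$ and $m\ge C(m_{\rm G}+m_{\rm H})$. Let $a_1,\dots,a_d$ be fixed vectors of norm at most 1. With probability at least $1-\delta$, the matrix $\sum_iz_iz_i^\top$ is invertible and $\max_j|\langle a_j,\theta\rangle|\le\epsilon/\sqrt d$.*

*Proof.* The two terms of $\eta_d$ equal $\epsilon/\sqrt d$ at $m=m_{\rm G}$ and at $m=m_{\rm H}$, respectively. So a large $C$ makes $\eta_d$ an arbitrarily small constant multiple of $\epsilon/\sqrt d$.

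By the Cauchy–Schwarz calculation above, Lemma 2.5 applies with $p=k/2$ to $\xi_{t,j}=(z_t)_jy_t/K^2$. Thus, with probability at least $1-\delta/3$,
$$\max_t\|g_t\|_2\le O(\sqrt d\,m\eta_d)\le m .$$
Together with Lemma 3.2, this gives $\Pr[\mathcal G]\ge1-2\delta/3$. Apply Lemma 3.3 with $J=d$ and failure probability $\delta/3$. ∎

The lower bounds use the following statement about a single direction.

**Corollary 3.5.** *There is an absolute constant $C_1$ with the following property. Suppose Assumption 3.1 holds with $(k,K)=(4,2)$, and $m\ge C_1d\log(2d)$. For each fixed $a$, with probability at least $0.99$,*
$$\sum_iz_iz_i^\top\succeq(m/8)I\qquad\text{and}\qquad|\langle a,\theta\rangle|\le C_1\|a\|_2/\sqrt m .$$

*Proof.* We have $\mathbb E\|g_m\|_2^2\le16md$, so Doob's inequality gives $\Pr[\max_t\|g_t\|_2>m]\le16d/m$. Apply Lemmas 3.2 and 3.3 with $J=1$ and $\delta=1/300$. For these values, $\eta_1=O(m^{-1/2})$. ∎

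## 4 Lower bounds via one heavy row

### 4.1 One heavy row causes failure

All inputs in this section are *normalized*: $A$ has orthonormal columns, $\|b\|_2=1$ and $A^\top b=0$. Then $x^*=0$, and (1) reads $\|x'\|_\infty\le\epsilon/\sqrt d$. Call a sign vector $\sigma$ *$(Y,Z)$-heavy* if
$$|\langle b,\sigma\rangle|\ge Y,\qquad\|A^\top\sigma\|_\infty\ge Z,\qquad\|A^\top\sigma\|_2\le\sqrt m .$$

**Lemma 4.1.** *There is an absolute constant $C_2\ge4$ with the following property. Let $d\ge2$, $\delta\le0.1$, $m\ge C_2d\log(2d)$, $Z\ge Y>0$ and $YZ\ge C_2\sqrt m$. Consider a normalized input and a 4-wise independent AMS sketch in which each $\sigma_i$ is $(Y,Z)$-heavy with probability at least $2\delta/m$. Then, with probability greater than $\delta$, $SA$ has rank $d$ and $\|x'\|_\infty\ge10^{-4}YZ/m$.*

*Proof.* Heavy vectors exist, so $Z\le\sqrt m$, and hence $Z\ge Y\ge C_2$. Using independent coins, mark some of the heavy rows so that each row is marked with probability exactly $2\delta/m$.

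Condition on row $i$ being marked and on its value. Put $z_l=A^\top\sigma_l$, $y_l=\langle b,\sigma_l\rangle$ and $(z,y)=(z_i,y_i)$. Choose $j$ so that
$$z=\alpha e_j+\beta v,\qquad|\alpha|\ge Z,\qquad|\beta|\le\sqrt m,$$
where $v$ is a unit vector orthogonal to $e_j$. From the other rows, define
$$M=\sum_{l\ne i}z_lz_l^\top,\qquad Q=M^{-1},\qquad\theta^-=Q\sum_{l\ne i}z_ly_l,\qquad\vartheta=\arg\min_{u\perp v}\sum_{l\ne i}\big(\langle v,z_l\rangle-\langle u,z_l\rangle\big)^2 .$$
The vector $\vartheta$ solves a regression in dimension $d-1$ that also satisfies Assumption 3.1. Apply Corollary 3.5 three times and Markov's inequality once. With probability at least $0.96$,
$$M\succeq\frac m{16}I,\qquad M_{jj}\le100m,\qquad|\theta^-_j|,\,|\vartheta_j|\le\frac{2C_1}{\sqrt m},\qquad|\langle z,\theta^-\rangle|\le2C_1.\tag{8}$$

Suppose (8) holds. The normal equations for $\vartheta$ say that $M(v-\vartheta)$ is parallel to $v$. Since $\langle v,v-\vartheta\rangle=1$, this gives $Qv=(v^\top Qv)(v-\vartheta)$. Using $Q_{jj}\ge1/M_{jj}$ and taking $C_2$ large, we obtain
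$$|(Qz)_j|\ge|\alpha|Q_{jj}-|\beta|\,\|Q\|\,|\vartheta_j|\ge\frac Z{100m}-\frac{32C_1}m\ge\frac Z{200m}.$$
Also $z^\top Qz\le16$ and $|y-\langle z,\theta^-\rangle|\ge Y/2$. Therefore
$$|x'_j|=\Big|\theta_j^-+\frac{(Qz)_j\,(y-\langle z,\theta^-\rangle)}{1+z^\top Qz}\Big|\ge\frac{YZ}{6800\,m}-\frac{2C_1}{\sqrt m}\ge\frac{YZ}{10^4\,m},$$
where the first step is the Sherman–Morrison formula and the last uses $YZ\ge C_2\sqrt m$.

Some other row is marked with probability at most $2\delta\le0.2$. So, with probability at least $0.76\cdot2\delta/m$, row $i$ is the only marked row and (8) holds. These events are disjoint for different $i$, and their union has probability at least $1.52\,\delta$. ∎

### 4.2 Heavy rows in a $(k+1)$-wise independent family

The following lemma is a variant of the duality argument in [OZ18].

**Lemma 4.2.** *Let $f:\{\pm1\}^N\to\mathbb R$ have degree at most $k$. There is a function $F$ with $\|F\|_\infty\le e^k\|f\|_{L^2}$ and $\widehat F(T)=\widehat f(T)$ for all $|T|\le k$.*

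*Proof.* For $h$ of degree at most $k$, Lemma 2.4 gives $|\mathbb E[fh]|\le e^k\|f\|_{L^2}\|h\|_{L^1}$. By the Hahn–Banach theorem, the functional $h\mapsto\mathbb E[fh]$ extends to all of $L^1$ with the same bound. Let $F$ represent the extension. ∎

Let $1\le n_0\le n_1$ and $n=n_0+dn_1$. Split $[n]$ into a block $B_0$ of size $n_0$ and blocks $B_1,\dots,B_d$ of size $n_1$. Define a distribution $\nu$ as follows. Pick $j\in[d]$ uniformly, set $\sigma=1$ on $B_0\cup B_j$, and use independent signs elsewhere.

**Lemma 4.3 (Planting).** *Let $k\ge4$ be even and $\kappa_k=1/(3k^2e^{2k})$. Suppose that $\rho>0$ satisfies*
$$\rho\,n_0^{k/2}\le\kappa_k\qquad\text{and}\qquad\rho\,n_1^{k/2}\le\kappa_kd .$$
*Then there is a $(k+1)$-wise independent distribution which, with probability $\rho$, outputs $\pm\sigma$ for $\sigma\sim\nu$.*

*Proof.* We have $\widehat\nu(T)=1$ if $T\subseteq B_0$. We have $\widehat\nu(T)=1/d$ if $T$ meets exactly one of $B_1,\dots,B_d$. All other coefficients vanish.

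Consider the sets $T$ with $1\le|T|\le k$ and $\widehat\nu(T)\ne0$. Call such a set *deep* if $|T\cap B_j|>k/2$ for some $j\ge1$, and *shallow* otherwise. We cancel the two kinds separately.

**Shallow sets.** Let $f=\sum_{T\text{ shallow}}\widehat\nu(T)\chi_T$. Then
$$\|f\|_{L^2}^2\le kn_0^k+\frac1d\sum_{l=1}^{k/2}\sum_{l_0=0}^{k-l}n_0^{l_0}n_1^{l}\le kn_0^k+\frac{k^2}{2d}(n_0n_1)^{k/2}\le\frac{k^2\kappa_k^2}{\rho^2}.$$
The first step counts sets by their intersections with the blocks. The second uses $n_0\le n_1$ and $l\le k/2$, and the third uses the hypotheses.

Take $F$ from Lemma 4.2. It has mean zero, and $3\rho\|F\|_\infty\le1$. So $1-3\rho F$ is the density of a distribution $\mu_1$. For $1\le|T|\le k$, the coefficient $\widehat\mu_1(T)$ is $-3\rho\,\widehat\nu(T)$ if $T$ is shallow, and zero otherwise.

**Deep sets.** For $0\le j\le d$ and $0\le l\le k$, apply Lemma 4.2 on the block $B_j$ to $\sum_{T\subseteq B_j,\,|T|=l}\chi_T$. This gives a function $\psi_{j,l}$ of that block with $\|\psi_{j,l}\|_\infty\le e^k|B_j|^{l/2}$. For $j\in[d]$, put
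$$\Phi_j=\sum_{l=k/2+1}^{k}\ \sum_{l_0=0}^{k-l}\psi_{0,l_0}\,\psi_{j,l}.$$
Then $\|\Phi_j\|_\infty\le k^2e^{2k}n_1^{k/2}\le d/(3\rho)$. Hence
$$\prod_{j=1}^d\Big(1-\frac{3\rho}d\,\Phi_j\Big)\ge0.\tag{9}$$

For $|T|\le k$, the coefficient $\widehat\Phi_j(T)$ is 1 if $T$ is a deep subset of $B_0\cup B_j$, and zero otherwise. Every character in $\psi_{j,l}$ has size $l$ or size greater than $k$. Thus every character in $\Phi_j$, of any degree, uses more than $k/2$ coordinates of $B_j$. No other factor of (9) depends on those coordinates. It follows that a product of two or more distinct $\Phi_j$ contains only characters of size greater than $k$.

Consequently (9) has mean 1 and is the density of a distribution $\mu_2$. For $1\le|T|\le k$, the coefficient $\widehat\mu_2(T)$ is $-3\rho\,\widehat\nu(T)$ if $T$ is deep, and zero otherwise.

**Mixing.** Since $\rho\le1/3$, the mixture
$$\rho\,\nu+\tfrac13\mu_1+\tfrac13\mu_2+\big(\tfrac13-\rho\big)\,\mathrm{Uniform}$$
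is a distribution, and it is $k$-wise independent. Multiply its output by an independent global sign. This preserves the coefficients of even size and kills those of odd size, including size $k+1$. ∎

### 4.3 Heavy rows in the BCH family

Here the heavy rows come from subfields. We use Weil's bound [LN97, Theorem 5.38]: in a finite field $\mathbb K$ of characteristic 2, for $(\alpha,\beta)\ne(0,0)$,
$$\Big|\sum_{t\in\mathbb K}(-1)^{\operatorname{Tr}(\alpha t+\beta t^3)}\Big|\le2\sqrt{|\mathbb K|}.$$

**Lemma 4.4.** *Let $q$ be a power of two with $288d\le q^2\le m$, and let $n=q^4$. There is a normalized input on which a BCH row is $(\sqrt q,\,q/3)$-heavy with probability at least $d/(2q^4)$.*

*Proof.* Let $\mathbb L\subset\mathbb K\subset\mathbb F_n$ be the subfields of sizes $q$ and $q^2$. For $t\in\mathbb K$, define
$$s_{\alpha,\beta}(t)=(-1)^{\operatorname{Tr}_{\mathbb K/\mathbb F_2}(\alpha t+\beta t^3)}.$$
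The trace from $\mathbb F_n$ to $\mathbb K$ is $\mathbb K$-linear and surjective, and $\operatorname{Tr}(at^2)=\operatorname{Tr}(\sqrt a\,t)$. So a BCH row restricted to $\mathbb K$ equals $\pm s_{\alpha,\beta}$ for a uniform pair $(\alpha,\beta)\in\mathbb K^2$.

The map $\operatorname{Tr}_{\mathbb K/\mathbb F_2}$ vanishes on $\mathbb L$, because the extension $\mathbb K/\mathbb L$ has degree 2. Hence $s_{\alpha,\beta}=1$ on $\mathbb L$ whenever $\alpha,\beta\in\mathbb L$. Choose $d$ distinct pairs in $\mathbb L^2$, and call the resulting vectors $s_1,\dots,s_d$.

Let $N=q^2-q$. Let $X\in\mathbb R^{N\times d}$ have as columns the restrictions of $s_j/\sqrt N$ to $\mathbb K\setminus\mathbb L$. The diagonal entries of $X^\top X$ are 1. By Weil's bound, the other entries have absolute value at most $(2q+q)/N\le6/q$.

Take a polar decomposition $X=AP$, where $A$ has orthonormal columns and $P=(X^\top X)^{1/2}$. Since $|u-1|\le|u^2-1|$ for $u\ge0$,
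$$\|P-I\|_F^2\le\|P^2-I\|_F^2\le36d^2/q^2\le d/8 .$$
So $P_{jj}\ge1/2$ for at least $d/2$ indices $j$.

Extend $A$ by zero rows outside $\mathbb K\setminus\mathbb L$, and let $b=\mathbf 1_{\mathbb L}/\sqrt q$. Suppose that $\sigma$ restricts to $\pm s_j$ on $\mathbb K$ for one of these indices. Then $|\langle b,\sigma\rangle|=\sqrt q$ and $A^\top\sigma=\pm\sqrt N\,Pe_j$. This vector has norm $\sqrt N\le\sqrt m$, and its $j$-th entry has absolute value at least $\sqrt N/2\ge q/3$. Each of the corresponding pairs $(\alpha,\beta)$ has probability $q^{-4}$. ∎

## 5 Putting things together

*Proof of Theorem 1.1(a).* A $k$-wise independent sign vector is $(k,\sqrt k)$-regular, so the vectors $(z_i,y_i)$ of Section 2.1 satisfy Assumption 3.1. Combine Theorem 3.4 with (2). ∎

*Proof of Theorem 1.3(b).* A tabulation row $\sigma$ is 4-wise independent [TZ12], which gives the first and third conditions of Assumption 3.1. Each $\langle v,\sigma\rangle$ is a polynomial of degree at most 3 in independent signs. So $\|\langle v,\sigma\rangle\|_{L^6}\le5^{3/2}\|v\|_2$ by Lemma 2.4. Apply Theorem 3.4 with $k=6$, for which $m_{\rm H}=d\epsilon^{-3/2}\delta^{-1/2}$. ∎

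The two lower bounds begin in the same way. If $m\le m_{\rm G}/360$, both follow from Lemma A.1. So assume $m>m_{\rm G}/360$, and put
$$\Lambda=C_3\,\epsilon m/\sqrt d,\qquad C_3=\max\{2\cdot10^4,\ \sqrt{360}\,C_2\}.$$
Then $\Lambda\ge C_2\sqrt m$ and $10^{-4}\Lambda/m>\epsilon/\sqrt d$. Choose the absolute constant $\epsilon_0$ small enough that
$$m\ge C_2d\log(2d),\qquad m\ge1152^2d,\qquad C_3\epsilon\le1/4 .$$
By Lemma 4.1, it suffices to find a normalized input on which rows are $(Y,Z)$-heavy with probability at least $2\delta/m$, for some $Z\ge Y$ with $YZ\ge\Lambda$.

*Proof of Theorem 1.1(b).* Take $c_k\le1/720$. Then $c_km_{\rm G}<m/2$, so $m\le2c_km_{\rm H}$. Set
$$n_0=\lceil\Lambda d^{-1/k}\rceil,\qquad n_1=\lceil\Lambda d^{1/k}\rceil,\qquad\rho=4\delta/m .$$
Since $\Lambda\ge\sqrt d$, rounding up costs at most a factor 2. In particular $n_0\le n_1\le2C_3\epsilon m\le m/2$, so $n=n_0+dn_1\le md$. Moreover,
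$$\max\Big\{\rho\,n_0^{k/2},\ \frac{\rho\,n_1^{k/2}}d\Big\}\le\frac{\rho\,(2\Lambda)^{k/2}}{\sqrt d}=4(2C_3)^{k/2}\Big(\frac m{m_{\rm H}}\Big)^{k/2-1}\le\kappa_k$$
when $c_k$ is small enough. Draw the rows from the distribution of Lemma 4.3. Let
$$b=\mathbf 1_{B_0}/\sqrt{n_0},\qquad Ae_j=\mathbf 1_{B_j}/\sqrt{n_1}\quad(j\in[d]).$$

For $\sigma\sim\nu$, we have $\langle b,\sigma\rangle=\sqrt{n_0}$, and one coordinate of $A^\top\sigma$ equals $\sqrt{n_1}$. The squares of the other coordinates have expected sum $d-1$. So $\|A^\top\sigma\|_2^2\le n_1+2d\le m$ with probability at least $1/2$. A row is therefore $(\sqrt{n_0},\sqrt{n_1})$-heavy with probability at least $\rho/2=2\delta/m$. Finally, $\sqrt{n_0n_1}\ge\Lambda$. ∎

*Proof of Theorem 1.3(a).* Let $q$ be the largest power of two with $q^4\le md$. Then
$$288d\le\sqrt{md}/4\le q^2\le m .$$
By Lemma 4.4, on an input with $n=q^4\le md$, a row is $(\sqrt q,q/3)$-heavy with probability at least $1/(2m)\ge2\delta/m$. We have $q/3\ge\sqrt q$ and
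$$\sqrt q\cdot q/3\ge(md)^{3/8}/9 .$$
This is at least $\Lambda$ whenever $m\le(9C_3\epsilon)^{-8/5}d^{7/5}$. ∎

## 6 Conclusion

We determined the worst-case row count of the AMS sketch for the $\ell_\infty$ guarantee, up to constants that depend only on the independence. For constant failure probability, six is the least independence that always matches a Gaussian sketch. With independence four or five, the loss is a factor $\Theta(\sqrt d/\log d)$.

The lower bounds concern the sketch-and-solve solution $x'$, and other decoders can avoid them. For example, by Corollary 3.5, the coordinate-wise median of $O(\log(d/\delta))$ independent solutions satisfies (1) with probability $1-\delta$, if each uses $O(\epsilon^{-2}d+d\log d)$ rows with 4-wise independence.

We have not determined the exact exponent of $d$ for BCH hashing. Our results place it between $7/5$ and $3/2$.

## Appendix

**Roadmap.** Section A proves the lower bound of order $m_{\rm G}$ for all oblivious sketches. Section B applies Theorem 3.4 to the circulant sketch on tall inputs.

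## A A lower bound for all oblivious sketches

We follow the Gaussian-input argument of [PSW17], keeping track of the largest coordinate.

**Lemma A.1.** *Let $d\ge2$, $\delta\le0.1$ and $m\le m_{\rm G}/360$. For all large enough $n$, every distribution on $m\times n$ matrices fails on some input with probability greater than $\delta$.*

*Proof.* Let $(A,b)$ have independent standard Gaussian entries. By averaging, it suffices to show that each fixed $S$ fails with probability at least $1.5\delta$. We may assume that $S$ has rank $r\ge d$.

As $n\to\infty$, we have $x^*\to0$ and $\|Ax^*-b\|_2\|A^\dagger\|\to1$ in probability. So for large $n$, outside an event of probability $\delta$ that does not involve $S$, success implies $\|x'\|_\infty\le3\epsilon/\sqrt d$.

Let $V$ be an orthonormal basis of the row space of $S$, and put $G=V^\top A$ and $h=V^\top b$. Then $x'=Rh$, where $R=(SVG)^\dagger SV$ satisfies $RG=I$ almost surely. Thus
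$$x'=G^\dagger h+R(I-GG^\dagger)h .$$
Given $G$, the two terms are independent centered Gaussians. By Anderson's inequality, $\|x'\|_\infty$ stochastically dominates $\|G^\dagger h\|_\infty$. The vector $G^\dagger h$ has the multivariate Student law $g/\sqrt X$, where $g\sim N(0,I_d)$ and $X\sim\chi^2_{r-d+1}$ are independent.

Let $L=\log(d/\delta)\ge\log20$ and $u=\sqrt{L/20}$. Then
$$\Pr[|g_1|>u]\ge e^{-u^2}/2\ge7e^{-L}=7\delta/d .$$
So $\Pr[\|g\|_\infty>u]\ge1-e^{-7\delta}\ge5\delta$. Also $\Pr[X\le2m]\ge1/2$, and $u/\sqrt{2m}\ge3\epsilon/\sqrt d$. The failure probability is therefore at least $2.5\delta-\delta$. ∎

## B The circulant sketch on tall inputs

The subsampled randomized circulant transform (SRCT) of [SYYZ23] is built from two independent uniform vectors $g,h\in\{\pm1\}^{\mathbb Z_n}$. Its rows are $\sigma^{(s)}/\sqrt m$ for $m$ independent uniform shifts $s\in\mathbb Z_n$, where $\sigma^{(s)}_i=h_ig_{i+s}$. It can be applied to $A$ in time $O(nd\log n)$ when $m\le n$. The embedding bound given for it in [SYYZ23] uses more than $d^2$ rows.

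**Theorem B.1.** *Let $d\ge2$, $\epsilon\le1$, $n\ge C(d^6+d^3\epsilon^{-2})$ and $m\ge C\epsilon^{-2}d\log d$, for an absolute constant $C$. Then the SRCT succeeds on every input with probability at least $0.9$.*

*Proof.* With $U$ and $r$ as in Section 2.1, put
$$w_s=[U\ r]^\top\sigma^{(s)},\qquad\Gamma_l=\frac1n\sum_{s\in\mathbb Z_n}w_s^{\otimes l}\quad(l=2,4,6).$$
Each $\sigma^{(s)}$ is uniform and independent of $g$, and $\sigma^{(s')}_i=\sigma_i^{(s)}g_{i+s}g_{i+s'}$. The product $\prod_{i\in T}g_{i+s}g_{i+s'}$ has mean zero unless $T+s=T+s'$. So if $s-s'$ has order greater than 6 in $\mathbb Z_n$, then $\sigma^{(s')}$ is 6-wise independent given $\sigma^{(s)}$. In that case $w_s^{\otimes l}$ and $w_{s'}^{\otimes l}$ are uncorrelated.

At most 12 elements of $\mathbb Z_n$ have order at most 6. Hence
$$\mathbb E\|\Gamma_l-\mathbb E\Gamma_l\|_F^2\le\frac{12}n\,\mathbb E\|w_0\|_2^{2l}=O(d^l/n).$$
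Let $\kappa=\epsilon/(10\sqrt d)$. With probability at least $0.95$, we have $\|\Gamma_2-I\|_F\le\kappa$ and $\|\Gamma_l-\mathbb E\Gamma_l\|_F\le1$ for $l=4,6$. Fix $g$ and $h$ with these properties.

The vectors $(z_i,y_i)$ are now independent copies of $w=w_s$ for a uniform $s$. Comparing with the moments of independent signs gives
$$\mathbb E\langle v,w\rangle^6\le16\|v\|_2^6,\qquad\mathbb E(w^\top Bw-\operatorname{tr}B)^2\le3\|B\|_F^2+2\kappa|\operatorname{tr}B|\,\|B\|_F\le4\|B\|_F^2 .$$

Factor $\Gamma_2=RR^\top$ with $R=\begin{pmatrix}R_0&0\\u^\top&\lambda\end{pmatrix}$. Then $R^{-1}w$ has identity second moment, and the bounds above make it $(6,O(1))$-regular. If $\tilde\theta$ is the regression vector of the sample $R^{-1}(z_i,y_i)$, then
$$\theta=R_0^{-\top}u+\lambda R_0^{-\top}\tilde\theta .$$
The first term equals $(R_0R_0^\top)^{-1}R_0u$. Since $R_0R_0^\top$ and $R_0u$ are blocks of $\Gamma_2$, it has norm at most $2\kappa$. Also $\|\lambda R_0^{-1}\|\le2$.

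Apply Theorem 3.4 to the vectors $\lambda R_0^{-1}a_j/2$, with $k=6$, accuracy $\epsilon/4$ and $\delta=0.05$. This gives $|\langle a_j,\theta\rangle|\le2\kappa+\epsilon/(2\sqrt d)\le\epsilon/\sqrt d$ for all $j$. The result follows from (2). ∎

## References

- [AMS96] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC, 1996.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- [DLDM21] M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. COLT, 2021. arXiv:2011.10695.
- [FN71] D. Fuk, S. Nagaev. Probability inequalities for sums of independent random variables. Theory Probab. Appl., 1971.
- [GTD24] S. Garg, K. Tan, M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343, 2024.
- [LN97] R. Lidl, H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
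- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [OZ18] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.
- [PSW17] E. Price, Z. Song, D. Woodruff. Fast regression with an $\ell_\infty$ guarantee. ICALP, 2017. arXiv:1705.10723.
- [PT16] M. Pătraşcu, M. Thorup. On the $k$-independence required by linear probing and minwise independence. ACM Trans. Algorithms, 2016.
- [SV13] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Ann. Probab., 2013.
- [SYYZ23] Z. Song, M. Ye, J. Yin, L. Zhang. A nearly-optimal bound for fast regression with $\ell_\infty$ guarantee. arXiv, February 2023.
- [SZ26] Z. Song, L. Zhang. Hadamard flattening and Gaussian pooling sketch for least squares with coordinate-wise guarantee. Preprint, 2026. Cited from memory; no proof here depends on it.
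- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [TZ12] M. Thorup, Y. Zhang. Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation. SIAM J. Comput., 2012.
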